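# Error probabilities of the accelerated weight histogram algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated weight histogram (AWH) algorithm estimates free energy differences and expectations for a family of Gibbs measures. This paper determines how likely it is that the estimates are still wrong after $n$ iterations, for the algorithm without projection on a general state space. For harmonic umbrellas and for tempering the probability is not exponentially small. With Metropolis sampling, a fixed error in the free energy difference between parameters $\lambda$ and $\sigma$ has probability $\exp\{-\Theta(n^{\kappa(\lambda)\wedge\kappa(\sigma)})\}$, where $\kappa(\lambda)$ is an explicit measure of the depth of $\lambda$ in the target distribution. Ergodic averages have a second exponent, which is strictly larger. If the histogram of weights is replaced by a histogram of visits, the depth is replaced by the target mass of a single point. The proofs combine a convexity property of the iterates with an explicit solution of the limit ordinary differential equation.

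## 1 Introduction

Let $\{\pi_\lambda,\lambda\in\mathcal L\}$ be Gibbs densities on a state space $\mathcal X$,
$$\pi_\lambda(x)=\exp\{-E(x,\lambda)+F(\lambda)\},$$
where the energy $E$ can be evaluated but the free energy $F$ is unknown. Two standard examples are tempering, $E(x,\lambda)=\lambda U(x)$, and umbrella sampling, where a harmonic potential centred at $\lambda$ restrains a reaction coordinate. In both, $x$ and $\lambda$ interact through a term that is linear in $\lambda$.

The accelerated weight histogram (AWH) algorithm [12, 13] simulates a Markov chain on $\mathcal X\times\mathcal L$ and adapts a bias until the marginal distribution of the parameter matches a target $\rho$. Each sample is spread over all parameters according to its conditional weights. Hult and Wu [8] studied the algorithm as a stochastic approximation and obtained almost sure convergence of free energy differences and ergodic averages, for finite $\mathcal X$ and with the iterates projected on a hyper-rectangle that contains a solution. Tan [15] established asymptotic variance optimality for a linearized recursion. Predescu et al. [14] proved convergence for a larger class of algorithms on compact state spaces. For the related Wang–Landau algorithm, which counts visits, Fort et al. [4] proved convergence without projection and a central limit theorem.

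Less is known about the probability of a substantial error. The large deviation principles for stochastic approximations in [3, 7] concern a recursion that is restarted from a fixed point at iteration $n$ and followed over a finite interval of ODE time. For step size $1/n$ their speed is of order $n$. They do not account for what happened before the restart. The finite-sample bounds for umbrella sampling in [11] concern a non-adaptive estimator. For the scalar Robbins–Monro process, the study of deviations over the whole run goes back to Woodroofe [17] and Komlós and Révész [10]. There a bounded regression function can lead to stretched exponential tails, because an early excursion is undone only at logarithmic speed. The lower bounds below use the same basic mechanism.

In this paper we ask which of the estimates produced by an AWH run can be trusted, and what the histogram of weights contributes to their reliability. The answer is geometric. For harmonic umbrellas centred at the points of $\mathcal L\subset\mathbb R^d$, put
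$$\kappa(\lambda)=\min_{y\in\mathbb R^d}\ \frac{\sum_\tau\rho(\tau)\,(1+\langle y,\tau-\lambda\rangle)_+}{1+\sum_\tau\rho(\tau)\,\langle y,\tau-\lambda\rangle_+}.$$
This quantity is affine invariant, and it is at least Tukey's halfspace depth [16] of $\lambda$ in $\rho$. With Metropolis sampling, minus the logarithm of the probability of a fixed error in $F(\lambda)-F(\sigma)$ is of exact order $n^{\kappa(\lambda)\wedge\kappa(\sigma)}$. The exponent does not depend on the potential, the proposal variance or the size of the error. For a uniform target on a fine grid in $[0,1]$,
$$\kappa(\lambda)\approx1-\max(\lambda,1-\lambda)^2,$$
whereas a histogram of visits gives $1/|\mathcal L|$ at every point. Thus the weights keep interior exponents bounded away from zero as the grid is refined, but they do not improve the exponent at the end points. To our knowledge these exponents have not been identified before.

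The reason is as follows. In suitable coordinates $u$, the limit ordinary differential equation (ODE) raises the lowest coordinates to a common level, and a coordinate is estimated correctly once the level has passed it. An atypical initial stretch can lift $u(\lambda)$ so high that the level needs polynomially longer to arrive. With visits, one coordinate can be lifted alone. With weights, $u$ stays close to a convex function, so a whole halfspace must be lifted with it. These excursions have size of order $\log n$. A projection excludes them, but it requires prior bounds on the free energy differences.

Section 2 describes the algorithm, the assumptions and the exponents. Section 3 treats free energy differences, including the comparison with visits, and Section 4 treats ergodic averages. The Appendix proves the required estimates for the adaptive chain and verifies the assumptions in the examples.

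## 2 The Accelerated Weight Histogram Algorithm

Let $\mathcal X$ be a measurable space with a reference measure. Let $\mathcal L\subset\mathbb R^d$ be finite, and let $\rho$ be a strictly positive probability on $\mathcal L$. For $v:\mathcal L\to\mathbb R$ write $\rho[v]\doteq\sum_\tau\rho(\tau)v(\tau)$ and $\|v\|\doteq\max_\tau|v(\tau)|$. Operations on such functions are pointwise, and $t_\pm\doteq\max(\pm t,0)$. For each $\lambda$, let $q(x,\cdot\,|\lambda)$ be a Markov kernel that leaves $\pi_\lambda$ invariant.

Iteration $n$ consists of the steps $k\in I_n\doteq\{nN_I+1,\dots,(n+1)N_I\}$, where $N_I\ge1$ is fixed. In step $k$, the state $X_k$ is drawn from $q(X_{k-1},\cdot\,|\Lambda_{k-1})$. Then $\Lambda_k$ is drawn from the probability
$$w_k(\lambda)\propto\exp\{\theta_n(\lambda)-E(X_k,\lambda)\}.$$
At the end of the iteration the design parameter is updated by
$$\theta_{n+1}=\theta_n-\log\frac{n\rho+\bar w_n}{(n+1)\rho},\qquad \bar w_n\doteq\frac1{N_I}\sum_{k\in I_n}w_k.\tag{2.1}$$

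This is Algorithm 1 of [8]. We start it at $n=1$ from deterministic $\theta_1,X_{N_I},\Lambda_{N_I}$. Equivalently, we condition on iteration $0$, which starts from an empty histogram and is the only one whose update can be unbounded.

The error of the estimated free energy difference is
$$\mathrm{err}_n(\lambda,\sigma)\doteq\theta_n(\lambda)-\theta_n(\sigma)-\log\frac{\rho(\lambda)}{\rho(\sigma)}-F(\lambda)+F(\sigma).$$
The expectation $\pi_\lambda\psi$ of a function $\psi$ is estimated by
$$\hat\psi_n(\lambda)\doteq\frac{\sum_{i=1}^{n-1}\sum_{k\in I_i}\psi(X_k)w_k(\lambda)}{\sum_{i=1}^{n-1}\sum_{k\in I_i}w_k(\lambda)}.$$

Below, $c$ and $C$ are positive deterministic constants that may change from line to line, and $O(1)$ is a quantity bounded by such a constant. They never depend on the iteration. Total variation distance is normalized to be at most $1$.

### 2.1 Assumptions

The first two conditions are assumed throughout. The third is used only for lower bounds.

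**(A1)** $E(x,\lambda)=E_0(x)+E_1(\lambda)-\langle\lambda,T(x)\rangle$, where $T(\mathcal X)$ lies within a bounded distance of a polyhedral convex cone $\mathcal K\subset\mathbb R^d$.

**(A2)** There are $V:\mathcal X\to[1,\infty)$, $\gamma\in(0,1)$ and $b_0<\infty$ such that $\int V(x')q(x,dx'|\lambda)\le\gamma V(x)+b_0$ for all $x,\lambda$. On each set $\{V\le R\}$, the function $T$ is bounded and $q^k(x,\cdot\,|\lambda)\to\pi_\lambda$ in total variation, uniformly in $x$.

**(A3)** The cone $\mathcal K$ spans $\mathbb R^d$. There are $\beta\ge0$ and sets $B_y\subset\mathcal X$, $y\in\mathcal K$, such that for all $x\in B_y$ and all $\lambda$,
$$|T(x)-y|\le C,\qquad \log V(x)\le C(1+|y|)^C,$$
$$q(x,B_y|\lambda)\ge e^{-C(1+|y|)^\beta},\qquad q(X_{N_I},B_y|\lambda)\ge e^{-C(1+|y|)^C}.$$

Any finite-valued energy has the form (A1), after identifying $\mathcal L$ with the unit vectors of $\mathcal K=\mathbb R^{\mathcal L}$. In the finite setting of [8], (A1) and (A2) hold with $\mathcal K=\{0\}$ and $V\equiv1$. Condition (A3) says that the chain can reach, and stay at, every part of the cone at moderate cost.

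**Proposition 2.1.** *Let $U$ be a polynomial on $\mathcal X=\mathbb R^D$ of degree at least two, with $\min U=0$, whose leading homogeneous part is positive away from the origin. Consider either*

*(a) $E(x,\lambda)=U(x)+\frac12|\Pi x-\lambda|^2$, with $\Pi:\mathbb R^D\to\mathbb R^d$ linear and onto, and $\mathcal K=\mathbb R^d$; or*

*(b) $E(x,\lambda)=\lambda U(x)$, with $\mathcal L\subset(0,\infty)$ and $\mathcal K=(-\infty,0]$.*

*For random walk Metropolis kernels with non-degenerate Gaussian proposals, (A1)–(A3) hold with $\beta=0$. For exact sampling, $q(x,\cdot\,|\lambda)=\pi_\lambda$, they hold with some $\beta>0$.*

The proof is in the Appendix.

### 2.2 Two exponents

Fix $\lambda\in\mathcal L$. For $y\in\mathcal K$ and $b\ge0$ put $Y(\tau)\doteq\langle y,\tau-\lambda\rangle$ and
$$G(y,b)\doteq\rho[(b+Y)_-\wedge1],\qquad H(y,b)\doteq1+\rho[(b+Y)_+].$$
Define
$$\kappa(\lambda)\doteq1-\sup_{y\in\mathcal K}\frac{G(y,0)}{H(y,0)},\qquad \eta(\lambda)\doteq1-\sup_{y\in\mathcal K,\ b\ge0}\frac{b\wedge G(y,b)}{H(y,b)}.\tag{2.2}$$
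Since $H-G=\rho[(1+b+Y)_+]$, this agrees with the formula in the Introduction.

**Lemma 2.2.** *Both suprema are attained, and*
$$\rho(\lambda)\le\min_{y\in\mathcal K}\rho(Y\ge0)\le\kappa(\lambda)\le\eta(\lambda)\le1.$$
*If $Y(\tau)<0$ for some $y\in\mathcal K$ and some $\tau$, then $\kappa(\lambda)<\eta(\lambda)<1$. Otherwise both exponents equal $1$. If some $y\in\mathcal K$ has $Y(\tau)<0$ for all $\tau\ne\lambda$, then*
$$\kappa(\lambda)=\rho(\lambda),\qquad\eta(\lambda)=\frac{2\rho(\lambda)-\rho(\lambda)^2}{1+\rho(\lambda)-\rho(\lambda)^2}.$$

**Proof.** Let $s$ be one of the suprema and $G'\le1$ the corresponding numerator. If $s=0$, it is attained at $y=0$, $b=0$. If $s>0$, then $H$ is bounded along a maximizing sequence, so the non-negative function $sH-G'$ has infimum zero. This function is affine on each of finitely many polyhedra that cover its domain. Hence it attains its infimum.

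The inequalities follow from
$$G(y,b)\le G(y,0)\le\rho(Y<0),\qquad H(y,b)\ge H(y,0)+b\rho(\lambda).$$
If $Y\ge0$ for all $y\in\mathcal K$, both suprema vanish. Otherwise both are positive. A maximizer of the second then has $b>0$, which gives $\kappa<\eta$.

In the last case, the bounds $G\le1-\rho(\lambda)$ and $H\ge1+b\rho(\lambda)$ become equalities at large multiples of $y$. The best $b$ for $\eta$ is $1-\rho(\lambda)$. ∎

For example, five equally spaced umbrellas with uniform target have $\kappa=(\frac15,\frac12,\frac34,\frac12,\frac15)$.

Next let $\rho$ be uniform on an equally spaced grid in $[0,1]$, and let the mesh tend to zero with $\lambda\in(0,1)$ fixed. For $y=-1/s$ with $s>0$, the ratio $G(y,0)/H(y,0)$ converges uniformly in $s$. The limit is
$$\frac{1-\lambda-s/2}{1+\lambda^2/(2s)}\qquad\text{for }s\le1-\lambda,$$
and it decreases for larger $s$. Its maximum is $(1-\lambda)^2$, attained at $s=\lambda(1-\lambda)$. By symmetry, positive $y$ gives $\lambda^2$.

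Hence $\kappa(\lambda)\to1-\max(\lambda,1-\lambda)^2$ for umbrellas. For tempering only negative $y$ is allowed, and $\kappa(\lambda)\to1-(1-\lambda)^2$ when the inverse temperatures are rescaled to $[0,1]$. The constants in the theorems below may depend on the grid.

## 3 Error Probabilities for Free Energy Differences

It is convenient to replace $\theta_n$ by $u_n\doteq\log(n\rho)+F-\theta_n$. Then
$$u_{n+1}=u_n+\log\Big(1+\frac{\bar w_n}{n\rho}\Big),\qquad\mathrm{err}_n(\lambda,\sigma)=u_n(\sigma)-u_n(\lambda).\tag{3.1}$$
Every coordinate of $u_n$ is non-decreasing in $n$. Since $\bar w_n$ is a probability and $\log(1+t)=t+O(t^2)$ for $t\ge0$,
$$\rho[u_n]=\log n+O(1).\tag{3.2}$$

For $k\in I_n$ we have $w_k=w_{u_n}(\cdot\,|X_k)$, where
$$w_u(\lambda|x)\doteq\frac{\rho(\lambda)e^{-u(\lambda)}\pi_\lambda(x)}{\sum_\tau\rho(\tau)e^{-u(\tau)}\pi_\tau(x)}.$$
With $u$ frozen, the chain $(X_k,\Lambda_k)$ has invariant density
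$$\mu_u(x,\lambda)\doteq p_u(\lambda)\pi_\lambda(x),\qquad p_u\doteq\frac{\rho\,e^{-u}}{\rho[e^{-u}]}.$$
Let $\mathcal G_m$ be the $\sigma$-algebra generated by the steps $k\le mN_I$.

### 3.1 Solution of the limit ODE

In these coordinates, and in logarithmic time, the limit ODE of [8] without its reflection term is $\dot u=p_u/\rho$. It can be solved by passing to $e^u$. The same change to partition function coordinates is used in [14].

For $s>0$, let $L(u,s)$ be the unique real number $L$ with $\rho[\log(e^u+e^L)]=\rho[u]+s$. Put
$$\Phi_s(u)\doteq\log\big(e^u+e^{L(u,s)}\big),\qquad\Phi_0(u)\doteq u.$$
We call $L(u,s)$ the level. It is increasing in $s$.

**Lemma 3.1.** *$\Phi$ is the flow of $\dot u=p_u/\rho$, and $\|\Phi_s(u)-\Phi_s(u')\|\le\|u-u'\|$.*

**Proof.** Let $z=e^L$. Then $\partial_s\Phi_s=\dot z\,e^{-\Phi_s}$, and differentiating the definition of $L$ gives $\dot z\,\rho[e^{-\Phi_s}]=1$. This is the ODE.

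The equation $\rho[\log(1+ze^{-u})]=s$ shows that $z$ increases with $u$, so $\Phi_s$ preserves order. It also commutes with the addition of constants. As observed by Crandall and Tartar [1], these two properties give the claim: apply $\Phi_s$ to $u\le u'+\|u-u'\|$, and then exchange $u$ and $u'$. ∎

Because the flow does not expand distances, the errors made in successive time intervals only add up. This gives an approximation that holds for all time, wherever $u_m$ is located. Define the event
$$\mathcal S_m(\delta)\doteq\big\{\|u_n-\Phi_{\log(n/m)}(u_m)\|\le\delta\text{ for all }n\ge m\big\}.$$

**Proposition 3.2.** *For every $\delta>0$ there are $c,C$ such that, for all $m\ge1$,*
$$P(\mathcal S_m(\delta)^c\mid\mathcal G_m)\le CV(X_{mN_I})e^{-cm},\qquad P(\mathcal S_m(\delta)^c)\le Ce^{-cm}.$$

The proof is in the Appendix.

Given $m$, write $L_n\doteq L(u_m,\log(n/m))$ for $n>m$. Suppose that $u_m=v+O(1)$ for some $v$. Since $\log(e^u+e^L)$ is within $\log2$ of $u\vee L$, (3.2) yields
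$$\rho[v]=\log m+O(1),\qquad\rho[v\vee L_n]=\log n+O(1).\tag{3.3}$$
Moreover,
$$u_n=v\vee L_n+O(1)\quad\text{on }\mathcal S_m(1).\tag{3.4}$$

### 3.2 The shape of the iterates

The next lemma is the point at which weights differ from visits. It holds for every realization of the chain.

**Lemma 3.3.** *For every $m$ there is a random $v:\mathcal L\to[0,\infty)$ with $u_m=v+O(1)$ such that, for all $\lambda$ and all $L\le v(\lambda)$,*
$$\rho[(L-v)_+]\le(1-\kappa(\lambda))\,\rho[v\vee L],\tag{3.5}$$
$$(v(\lambda)-L)\wedge\rho[(L-v)_+]\le(1-\eta(\lambda))\,\rho[v\vee L].\tag{3.6}$$

**Proof.** By (3.1), $e^{u_{n+1}}-e^{u_n}=e^{u_n}\bar w_n/(n\rho)$. Also, $e^{u(\tau)}w_u(\tau|x)/\rho(\tau)$ equals $\pi_\tau(x)$ times a factor that does not depend on $\tau$. By (A1), therefore,
$$e^{u_m(\tau)}=e^{u_1(\tau)}+e^{F(\tau)-E_1(\tau)}\sum_{k\in I_1\cup\dots\cup I_{m-1}}c_k\,e^{\langle\tau,T(X_k)\rangle},\tag{3.7}$$
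with random $c_k>0$ that do not depend on $\tau$.

Let $y_k$ be the point of $\mathcal K$ nearest to $T(X_k)$, and define
$$v(\tau)\doteq\log\Big(1+\sum_kc_k\,e^{\langle\tau,y_k\rangle}\Big),\qquad\tau\in\mathbb R^d.$$
Then $u_m=v+O(1)$ on $\mathcal L$. The function $v$ is non-negative and convex, and its gradient lies in $\mathcal K$.

For $L\le0$ the left sides of (3.5) and (3.6) vanish. For $L>0$, put $y=\nabla v(\lambda)/L$ and $b=v(\lambda)/L-1\ge0$. Convexity gives $v\ge L(1+b+Y)_+$, so
$$\rho[(L-v)_+]\le L\,G(y,b),\qquad\rho[v\vee L]\ge L\,H(y,b).$$
Now (3.6) follows from (2.2). So does (3.5), since $G$ is non-increasing and $H$ is increasing in $b$. ∎

The extremal functions in this proof have the form $(r+Y)_+$. Each of them can be produced by holding the chain in one place.

**Lemma 3.4.** *Assume (A3). Fix $\lambda$, let $y\in\mathcal K$ and $r>0$, and put $h=(r+Y)_+$ and $m=\lceil e^{\rho[h]}\rceil$. Let $\mathcal B$ be the event that $X_k\in B_y$ for all $k\in I_1\cup\dots\cup I_{m-1}$. Then $u_m=h+O(1)$ on $\mathcal B$, uniformly in $y$ and $r$.*

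*If $y$ and $r$ depend on $n$ in such a way that $|y|\le C\log n$ and $m\ge n^c$, then for large $n$*
$$P(\mathcal B)\ge\exp\{-C'm(\log n)^\beta\},\qquad P(\mathcal S_m(1)^c\mid\mathcal G_m)\le\tfrac14\ \text{ on }\mathcal B.$$

**Proof.** On $\mathcal B$ every $T(X_k)$ in (3.7) is within a bounded distance of $y$. Hence $u_m=h'+O(1)$, where $h'=(r'+Y)_+$ for some real $r'$. By (3.2), $\rho[h'-h]=O(1)$. The function $h'-h$ does not change sign, so $\|h'-h\|=O(1)$.

By (A3), entering $B_y$ in the first step has probability at least $\exp\{-C(\log n)^C\}$. Each further step remains there with conditional probability at least $\exp\{-C(\log n)^\beta\}$. This gives the bound on $P(\mathcal B)$. The last claim follows from Proposition 3.2, since $\log V(X_{mN_I})\le C(\log n)^C$ on $\mathcal B$. ∎

### 3.3 Errors in estimates of free energy differences

The main result on free energy differences can now be stated.

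**Theorem 3.5.** *Assume (A1) and (A2). Let $\lambda\ne\sigma$, $\kappa=\kappa(\lambda)\wedge\kappa(\sigma)$ and $\varepsilon>0$. Then*
$$P\Big(\sup_{n'\ge n}|\mathrm{err}_{n'}(\lambda,\sigma)|>\varepsilon\Big)\le C\exp\{-cn^\kappa\}.$$
*If (A3) also holds, then $\kappa<1$ and, for all large $n$,*
$$P\big(|\mathrm{err}_n(\lambda,\sigma)|>\varepsilon\big)\ge\exp\{-Cn^\kappa(\log n)^\beta\}.$$

**Proof.** *Upper bound.* Choose $A>0$ with $e^{-A}<\varepsilon/2$. Let $m=\lfloor an^\kappa\rfloor$, where $a\in(0,1)$ is a small constant and $n$ is large. Let $v$ be as in Lemma 3.3, with $\|u_m-v\|\le C_0$.

Suppose that $L_n\le u_m(\lambda)+A$. Then $L\doteq L_n-A-C_0\le v(\lambda)$. Since $\rho[(L-v)_+]=\rho[v\vee L]-\rho[v]$, (3.5) gives $\rho[v]\ge\kappa\rho[v\vee L]$. By (3.3),
$$\log m\ge\kappa\log n-A-C,$$
which is false when $a$ is small enough. The same argument applies to $\sigma$.

Thus, for every $n'\ge n$, the level $L_{n'}$ exceeds both $u_m(\lambda)+A$ and $u_m(\sigma)+A$. The two corresponding coordinates of $\Phi_{\log(n'/m)}(u_m)$ then lie in $[L_{n'},L_{n'}+e^{-A}]$. Hence $|\mathrm{err}_{n'}(\lambda,\sigma)|<\varepsilon$ on $\mathcal S_m(\varepsilon/4)$, and Proposition 3.2 gives the bound.

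*Lower bound.* We may assume $\kappa=\kappa(\lambda)$. Let $B\ge A>0$ be constants to be chosen. Since $\mathcal K$ spans $\mathbb R^d$, there is $y_0\in\mathcal K$ with $|\langle y_0,\sigma-\lambda\rangle|=2A$. By Lemma 2.2, applied to $\lambda$ or to $\sigma$, this implies $\kappa<1$.

Let $y_*$ attain the first supremum in (2.2), with associated function $Y_*$. Put $s=\log n/H(y_*,0)$. Then
$$s\,\rho[(1+Y_*)_+]=\kappa\log n,\qquad s+s\,\rho[(Y_*)_+]=\log n.$$
One of the two vectors $sy_*$ and $sy_*+y_0$ has $|Y(\sigma)|\ge A$; call it $y$. Apply Lemma 3.4 with this $y$ and $r=s+B$. The first identity shows that $m$ is of order $n^\kappa$. The second gives
$$\rho[h\vee(r-A)]\ge\rho[h\vee r]-A=r-A+\rho[Y_+]\ge\log n+B-A-C|y_0|.$$

On $\mathcal B$ we have $\rho[h\vee L_n]\le\log n+C$ by (3.3), with $C$ independent of $A$ and $B$. So if $B$ is large enough, given $A$, then $L_n<r-A$. It follows that $h(\lambda)\vee L_n=r$, while $h(\sigma)\vee L_n$ is either at least $r+A$ or at most $r-A$.

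By (3.4), $|\mathrm{err}_n(\lambda,\sigma)|\ge A-C$ on $\mathcal B\cap\mathcal S_m(1)$, again with $C$ independent of $A$ and $B$. Take $A>C+\varepsilon$. The probability estimates of Lemma 3.4 complete the proof. ∎

**Corollary 3.6.** *Under (A1) and (A2), $\mathrm{err}_n(\lambda,\sigma)\to0$ almost surely. If (A3) holds with $\beta=0$, then $-\log P(|\mathrm{err}_n(\lambda,\sigma)|>\varepsilon)$ is of exact order $n^\kappa$. In that case, for every $\delta>0$ there is $A<\infty$ such that*
$$P\big(\mathcal S_{\lceil An^\kappa\rceil}(\delta)\ \big|\ |\mathrm{err}_n(\lambda,\sigma)|>\varepsilon\big)\to1.$$

**Proof.** The first two claims follow directly from Theorem 3.5. For the third, Proposition 3.2 and the lower bound show that the conditional probability of the complement is at most $C\exp\{(C-cA)n^\kappa\}$. ∎

Thus a run that is wrong at iteration $n$ has, with high probability, followed the ODE during all but its first $O(n^\kappa)$ iterations.

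### 3.4 Comparison with a histogram of visits

Replacing the weights by indicators gives an algorithm of Wang–Landau type. Its limit ODE is the same, but its exponent is different.

**Theorem 3.7.** *Assume (A1) and (A2), and replace $\bar w_n(\lambda)$ in (2.1) by $N_I^{-1}\sum_{k\in I_n}1\{\Lambda_k=\lambda\}$. Let $\lambda\ne\sigma$, $\kappa_0=\rho(\lambda)\wedge\rho(\sigma)$ and $\varepsilon>0$. Then, for all large $n$,*
$$\exp\{-Cn^{\kappa_0}\log n\}\le P\big(|\mathrm{err}_n(\lambda,\sigma)|>\varepsilon\big)\le C\exp\{-cn^{\kappa_0}\}.$$

**Proof.** Relations (3.1)–(3.4) remain valid, and the proof of Proposition 3.2 covers this update. Put $v=u_m-\min u_1\ge0$. For $L\le v(\lambda)$,
$$\rho[(L-v)_+]\le(1-\rho(\lambda))L_+\le(1-\rho(\lambda))\rho[v\vee L].$$
The upper bound follows as in Theorem 3.5, with this inequality in place of (3.5).

For the lower bound, assume $\kappa_0=\rho(\lambda)$ and let $m=\lceil(e^Bn)^{\kappa_0}\rceil$. Choose $R\ge V(X_{N_I})$ with $\gamma+b_0/R<1$. By Markov's inequality, a step from $\{V\le R\}$ remains in that set with probability at least $1-\gamma-b_0/R$.

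Let $\mathcal B'$ be the event that $V(X_k)\le R$ and $\Lambda_k=\lambda$ throughout iterations $1,\dots,m-1$. Along such a path only the coordinate $\lambda$ moves. By (3.2),
$$u_i=\kappa_0^{-1}(\log i)\,1_{\{\lambda\}}+O(1),\qquad i\le m.$$
Since $T$ is bounded on $\{V\le R\}$, we have $w_{u_i}(\lambda|x)\ge c\,m^{-1/\kappa_0}$ there. Hence $P(\mathcal B')\ge e^{-Cm\log m}$.

On $\mathcal B'$, the event $\mathcal S_m(1)$ has conditional probability at least $1/2$ for large $n$. On the intersection, (3.3) and (3.4) give $u_n(\sigma)\le\log n+C$, whereas $u_n(\lambda)\ge\log n+B-C$. It remains to take $B$ large. ∎

The separation is already visible in the finite setting of [8]. There $\kappa=1$, so the unprojected AWH algorithm has exponentially small error probabilities. The version with visits has exponent $\rho(\lambda)\wedge\rho(\sigma)\le1/2$.

## 4 Error Probabilities for Ergodic Averages

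An error in the design parameter does not by itself spoil $\hat\psi_n(\lambda)$, because the estimate is self-normalized. It matters only when it deprives $\lambda$ of weight. Throughout this section $\lambda$ is fixed and $\eta=\eta(\lambda)$.

### 4.1 The accumulated weight

The relevant sample size is $\Sigma_n\doteq\sum_{i=1}^{n-1}p_{u_i}(\lambda)$. The definition of $p_u$ gives
$$c\,e^{\min u-u(\lambda)}\le p_u(\lambda)\le C\,e^{\min u-u(\lambda)}.\tag{4.1}$$

**Lemma 4.1.** *There are $c_1,c,C>0$ such that $P(\Sigma_n<c_1n^\eta)\le Ce^{-cn^\eta}$.*

**Proof.** Let $m=\lfloor an^\eta\rfloor$ with $a<1/4$ and $n$ large, and take $v$ from Lemma 3.3. For $n/2\le i<n$, (3.3) gives
$$\rho[(L_i-v)_+]\ge(1-\eta)\log n+\log(1/a)-C>(1-\eta)\rho[v\vee L_i],$$
provided that $a$ is small enough. By (3.6), it follows that
$$(v(\lambda)-L_i)_+\le(1-\eta)\log n+C.$$
On $\mathcal S_m(1)$, (3.4) and (4.1) now give $p_{u_i}(\lambda)\ge cn^{\eta-1}$. Sum over $i$ and apply Proposition 3.2. ∎

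### 4.2 Errors in ergodic averages

**Theorem 4.2.** *Assume (A1) and (A2). Let $\psi$ be bounded and measurable, and let $\varepsilon>0$. Then, for $n\ge2$,*
$$P\big(|\hat\psi_n(\lambda)-\pi_\lambda\psi|>\varepsilon\big)\le C\exp\{-cn^\eta/\log n\}.$$
*The logarithm can be omitted when $\eta=1$.*

*Suppose in addition that (A3) holds, that $\eta<1$, that $\psi(x)\to0$ as $|T(x)|\to\infty$, and that $\varepsilon<|\pi_\lambda\psi|$. Then, for all large $n$,*
$$P\big(|\hat\psi_n(\lambda)-\pi_\lambda\psi|>\varepsilon\big)\ge\exp\{-Cn^\eta(\log n)^\beta\}.$$

The condition on $\psi$ holds, for example, for the indicator of a bounded set of positive measure in Proposition 2.1.

**Proof.** *Upper bound.* We may assume $0\le\psi\le1$. The functions $w_u(\lambda|x)$ and $\psi(x)w_u(\lambda|x)$ have means $p_u(\lambda)$ and $p_u(\lambda)\pi_\lambda\psi$ under $\mu_u$. Apply Lemma A.2 of the Appendix to both, with $m=1$, $M=n$, $\alpha=a$ and $\delta=an^{\eta-1}$, for a small constant $a$. Its parameter $\ell=\log(1/\delta)$ is $O(\log n)$, and it is constant if $\eta=1$.

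Outside an event whose probability satisfies the stated bound, the numerator and denominator of $\hat\psi_n(\lambda)$, divided by $N_I$, are within
$$a\Sigma_n+Can^\eta+C\ell^2\log n$$
of $\Sigma_n\pi_\lambda\psi$ and $\Sigma_n$, respectively. On $\{\Sigma_n\ge c_1n^\eta\}$ this is at most $Ca\Sigma_n$ for large $n$. Choose $a$ small and use Lemma 4.1.

*Lower bound.* Let $(y_*,b_*)$ attain the second supremum in (2.2). Put $s=\log n/H(y_*,b_*)$ and $h_*=s(1+b_*+Y_*)_+$. Then
$$\rho[h_*\vee s]=\log n,\qquad\rho[h_*]\le\eta\log n,\qquad sb_*\ge(1-\eta)\log n.\tag{4.2}$$
Since $G(y_*,b_*)>0$, there is $\tau_*$ with $Y_*(\tau_*)<-b_*$. In particular $y_*\ne0$ and $h_*(\tau_*)<s$.

Let $y=sy_*$ and $B>0$. Choose $r\ge s(1+b_*)$ so that $h=(r+Y)_+$ satisfies $\rho[h]=\eta\log n+B$, and apply Lemma 3.4. Thus $h\ge h_*$ and $m=\lceil e^Bn^\eta\rceil$. The constants in the following two estimates do not depend on $B$.

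First, the initial stretch gives much weight to $\lambda$. On $\mathcal B$ we have $u_i=h+O(1)$ for $m/2\le i<m$, by (3.1). For such $i$, for $x\in B_y$ and for every $\tau$,
$$\frac{w_{u_i}(\tau|x)}{w_{u_i}(\lambda|x)}\le Ce^{r+Y(\tau)-h(\tau)}\le C.$$
Hence
$$\sum_{i<m}\bar w_i(\lambda)\ge c\,e^Bn^\eta.\tag{4.3}$$

Second, the rest of the run gives little weight to $\lambda$. On $\mathcal B$, (3.3) and (4.2) give
$$\rho[h_*\vee L_n]\le\rho[h\vee L_n]\le\rho[h_*\vee s]+C.$$
The map $L\mapsto\rho[h_*\vee L]$ has slope at least $\rho(\tau_*)$ on $[s,\infty)$, so $L_n\le s+C$. Both $s$ and $h(\tau_*)$ are at most $r-sb_*$. On $\mathcal B\cap\mathcal S_m(1)$, for $m\le i<n$, it follows that
$$u_i(\tau_*)\le u_n(\tau_*)\le r-sb_*+C,\qquad u_i(\lambda)\ge u_m(\lambda)\ge r-C.$$
By (4.1) and (4.2), $p_{u_i}(\lambda)\le Cn^{\eta-1}$.

Apply Lemma A.2 from iteration $m$, with $M=n$, $\alpha=1/2$ and $\delta=n^{\eta-1}$. Its exceptional probability tends to zero on $\mathcal B$, because $\log V(X_{mN_I})\le C(\log n)^C$ there. Thus, with conditional probability at least $1/2$ given $\mathcal B$,
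$$\sum_{m\le i<n}\bar w_i(\lambda)\le Cn^\eta.\tag{4.4}$$

Together, (4.3) and (4.4) give
$$|\hat\psi_n(\lambda)|\le\sup_{B_y}|\psi|+Ce^{-B}\sup_{\mathcal X}|\psi|.$$
The first term tends to zero, since $|y|\to\infty$. For large $B$ and $n$, the right side is smaller than $|\pi_\lambda\psi|-\varepsilon$. The bound on $P(\mathcal B)$ in Lemma 3.4 completes the proof. ∎

**Corollary 4.3.** *Under (A1) and (A2), $\hat\psi_n(\lambda)\to\pi_\lambda\psi$ almost surely for every bounded measurable $\psi$. Under all the assumptions of Theorem 4.2,*
$$P\big(|\hat\psi_n(\lambda)-\pi_\lambda\psi|>\varepsilon\big)=\exp\{-n^{\eta(\lambda)+o(1)}\},\qquad\kappa(\lambda)<\eta(\lambda)<1.$$

**Proof.** Combine Theorem 4.2 with the Borel–Cantelli lemma and Lemma 2.2. ∎

For two umbrellas with equal target mass, for example, the free energy difference has exponent $1/2$ and the ergodic averages have exponent $3/5$.

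## Appendix A. Estimates for the Adaptive Chain

We use the following form of Harris' theorem; see [5] and [2, Chapter 18]. Let $P$ be a Markov kernel with $PV\le\gamma V+b$. Suppose that, for some $R>2b/(1-\gamma)$ and $\epsilon>0$,
$$\|P(x,\cdot)-P(x',\cdot)\|_{TV}\le1-\epsilon\qquad\text{whenever }V(x),V(x')\le R.$$
Then $P$ has a unique invariant probability $\mu$, and $\|P^k(x,\cdot)-\mu\|_{TV}\le CV(x)\chi^k$. The constants $C$ and $\chi<1$ depend only on $\gamma,b,R,\epsilon$. Indeed, $P$ contracts the Wasserstein distance of the metric $1\{x\ne x'\}(2+\zeta V(x)+\zeta V(x'))$, with $\zeta=\epsilon/(2b)$.

Write $Z_k=(X_k,\Lambda_k)$, and let $Q_u$ be its transition kernel when $u$ is frozen.

**Lemma A.1.** *There are $C$ and $\chi\in(0,1)$ such that $\|Q_u^k((x,\lambda),\cdot)-\mu_u\|_{TV}\le CV(x)\chi^k$ for all $u,x,\lambda,k$.*

**Proof.** Let $P_u(x,\cdot)=\sum_\lambda w_u(\lambda|x)q(x,\cdot\,|\lambda)$ and $b=b_0/(1-\gamma)$. Then $P_u^kV\le\gamma V+b$ for all $k\ge1$. Fix $R>2b/(1-\gamma)$.

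By (A2), there is $k$ such that, for every $\lambda$, the laws $q^k(x,\cdot\,|\lambda)$ with $V(x)\le R$ are within $1/2$ of each other. By the drift condition, there is $R'\ge R$ such that each of these chains leaves $\{V\le R'\}$ within $k$ steps with probability at most $1/8$.

Let $\lambda_*$ minimize $u$. Since $T$ is bounded on $\{V\le R'\}$, we have $w_u(\lambda_*|x)\ge c$ on that set, uniformly in $u$. Thus $P_u^k(x,\cdot)$ dominates $c^k$ times the $k$-step law of the $\lambda_*$-chain killed on leaving $\{V\le R'\}$. Any two of these killed laws, started in $\{V\le R\}$, share mass at least $1/4$.

Harris' theorem therefore applies to $P_u^k$ with $\epsilon=c^k/4$. Finally, $Q_u^{j+1}$ consists of one $q$-step, $j$ steps of $P_u$, and a draw from $w_u$. ∎

**Lemma A.2.** *Let $f(u,z)\in[0,1]$ be measurable and $1$-Lipschitz in $u$. Put*
$$\bar f_i=N_I^{-1}\sum_{k\in I_i}f(u_i,Z_k),\qquad\tilde f(u)=\int f(u,z)\,\mu_u(dz).$$
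*Let $\alpha,\delta\in(0,1/2]$, $\ell=\log(1/\delta)$ and $1\le m<M$. With conditional probability at least $1-C\ell\,V(X_{mN_I})e^{-c\alpha\delta M/\ell}$ given $\mathcal G_m$, for all $m\le n\le M$,*
$$\Big|\sum_{i=m}^{n-1}\big(\bar f_i-\tilde f(u_i)\big)\Big|\le\alpha\sum_{i=m}^{n-1}\tilde f(u_i)+C\delta M+C\ell^2\log M.$$
*The constants do not depend on $f,\alpha,\delta,m,M$. The statement holds for both weights and visits.*

**Proof.** Let $\mathcal F_k$ be the natural filtration of $(Z_k)$, and put $U_k=u_i$ for $k\in I_i$. Then $U_k$ is $\mathcal F_{k-1}$-measurable and $\|U_{k+1}-U_k\|\le C/k$. Let $k_0=mN_I$ and $k_1=MN_I$. Choose a positive integer $j\le C\ell$ with $\chi^j\le\delta^2$. Put $f_k=f(U_k,Z_k)$ and, for $k\ge k_0+j$, put $g_k=E[f_k\mid\mathcal F_{k-j}]$.

Both $Q_u$ and $\mu_u$ are Lipschitz in $u$ for total variation, uniformly in the starting point. Compare the $j$ transitions after time $k-j$ with those of the chain frozen at $U_{k-j+1}$. By Lemma A.1,
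$$|g_k-\tilde f(U_k)|\le\frac{Cj^2}{k-j}+C\delta+1\{V(X_{k-j})>1/\delta\}.\tag{A.1}$$

Let $N_k$ count the indices $k_0\le k'<k$ with $V(X_{k'})>1/\delta$, and put $W_k=1+\delta V(X_k)$. By (A2),
$$E[W_{k+1}\mid\mathcal F_k]\le W_k\Big(1+b_0\delta-\tfrac{1-\gamma}2\,1\{V(X_k)>1/\delta\}\Big).$$
Hence $W_k\exp\{\frac{1-\gamma}2N_k-b_0\delta(k-k_0)\}$ is a supermartingale. It follows that $N_{k_1}\le C\delta M$ except with conditional probability $2V(X_{k_0})e^{-\delta M}$. On this event the right sides of (A.1), summed over $k\le k_1$, total at most $C\delta M+C\ell^2\log M$.

For $|t|\le1$ we have $e^{tf_k}\le1+(t+t^2)f_k$. So, along each residue class of $k$ modulo $j$,
$$\exp\Big\{\sum_k\big(t(f_k-g_k)-t^2g_k\big)\Big\}$$
is a supermartingale. Take $t=\pm\alpha$ and use the maximal inequality. Except with conditional probability $2je^{-\alpha\delta M/j}$, all partial sums in all classes satisfy
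$$\Big|\sum(f_k-g_k)\Big|\le\alpha\sum g_k+\delta M/j.$$
Add the classes, use (A.1), bound each of the first $j$ terms by $1$, and divide by $N_I$. ∎

**Proof of Proposition 3.2.** The drift condition gives $E[V(X_k)\mid\mathcal G_m]\le CV(X_{mN_I})$ for $k\ge mN_I$. In particular, the unconditional bound follows from the conditional one.

Fix a small $\delta_0>0$, and put $m_j=2^jm$ and $\delta_j=2^{-j/4}\delta_0$. For each $j\ge0$ and each $\lambda$, apply Lemma A.2 between $m_j$ and $m_{j+1}$, with both $\alpha$ and $\delta$ equal to $\delta_j$. Take $f=w_u(\lambda|x)$ for weights, and the indicator that the parameter equals $\lambda$ for visits. In both cases $\tilde f(u)=p_u(\lambda)$.

If $m$ is large, depending on $\delta_0$, then $\log^2(1/\delta_j)\log m_{j+1}\le\delta_jm_j$ for all $j$. The exceptional probabilities sum to at most
$$CV(X_{mN_I})\sum_{j\ge0}(j+1)\exp\{-c\,2^{j/2}m/(j+1)\}\le CV(X_{mN_I})e^{-cm}.$$
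Outside the exceptional events, the variables $\xi_i=(\bar w_i-p_{u_i})/\rho$ satisfy
$$\Big\|\sum_{i=m_j}^{n-1}\xi_i\Big\|\le C\delta_jm_j,\qquad m_j\le n\le m_{j+1}.$$
From here on, $C$ does not depend on $\delta_0$. Summation by parts gives $\|\sum_{i=m_j}^{n-1}\xi_i/i\|\le C\delta_j$.

The field $p_u/\rho$ is bounded and globally Lipschitz, and by (3.1)
$$u_{i+1}=u_i+\frac1i\Big(\frac{p_{u_i}}\rho+\xi_i\Big)+O(i^{-2}).$$
The sequence $\Phi_{\log(i/m_j)}(u_{m_j})$ satisfies the same relation with $\xi_i=0$. Gronwall's inequality gives
$$\|u_n-\Phi_{\log(n/m_j)}(u_{m_j})\|\le C(\delta_j+1/m_j),\qquad m_j\le n\le m_{j+1}.$$

By Lemma 3.1 these errors add, so
$$\sup_{n\ge m}\|u_n-\Phi_{\log(n/m)}(u_m)\|\le C(\delta_0+1/m).$$
This is at most $\delta$ for small $\delta_0$ and large $m$. The remaining values of $m$ are covered by enlarging the constant. ∎

**Proof of Proposition 2.1.** In case (a), take $T=\Pi x$, $W=U+\frac12|\Pi x|^2$ and $c_\lambda=1$. In case (b), take $T=-U$, $W=U$ and $c_\lambda=\lambda$. Then (A1) holds. Put $V=e^{sW}$ with $0<s<\min_\lambda c_\lambda$. Its sublevel sets are compact.

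The drift condition is checked in the manner of Jarner and Hansen [9]. For a proposed increment $z$, let $\Delta=W(x+z)-W(x)$, and let $\alpha$ be the acceptance probability. The energy changes by $c_\lambda\Delta+O(|z|)$, so $\alpha e^{s\Delta}\le e^{C|z|}$.

Let $J$ be the degree of $W$ and $W_J$ its leading part. If $|x|\to\infty$ with $x/|x|\to\omega$, then $\Delta/|x|^{J-1}\to\langle\nabla W_J(\omega),z\rangle$. Euler's identity shows that $\nabla W_J(\omega)\ne0$. Thus $\Delta\to\pm\infty$ on two complementary open halfspaces. By dominated convergence, both the rejection probability and
$$\frac{\int V(x')q(x,dx'|\lambda)}{V(x)}=E\big[\alpha e^{s\Delta}+1-\alpha\big]$$
tend to $1/2$. The latter is also bounded, which gives the drift condition. The kernels have density components that are bounded below on compact sets, so Harris' theorem gives the rest of (A2).

For $y\in\mathcal K$, choose $x_y$ with $T(x_y)=y$ and $|x_y|\le C(1+|y|)$. Let $B_y$ be the ball of radius $(1+|y|)^{-J}$ about $x_y$. Polynomial growth gives the bounds on $T$ and $V$ in (A3), as well as the bound on entering $B_y$. The rejection probability is continuous and positive, and it tends to $1/2$ at infinity. It is therefore bounded below, which gives $\beta=0$.

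For exact sampling, (A2) follows from $\pi_\lambda V<\infty$, and (A3) follows from $\pi_\lambda(B_y)\ge e^{-C(1+|y|)^J}$. ∎
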